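# The Generation–Evaluation Trade-off: Nearly Tight Bounds for Generate-and-Select with Linear Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Generate-and-select methods ask a language model for many candidates and spend costly evaluations on a few. We determine how many evaluations additional generation can replace when the objective is linear in $d$ features and observed with Gaussian noise. The generator may know the objective. Given any parent that is not already nearly optimal, it returns $r$ candidates, and with probability at least $p$ one of them closes an $\alpha$ fraction of the parent's gap.

Suppose that $p\le 1/2$, $r/p\ge32$, $d\le r/(\alpha p)$, and the accuracy $\varepsilon$ is below a constant. If observed values are withheld from the generator, the minimax number of evaluations with $N$ generator calls is
$$\frac{d}{\alpha^2\varepsilon^2\log N},$$
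up to polylogarithmic factors that do not involve $N$. This holds from polynomial $N$ until $\log N$ approaches $\min\{d,1/\alpha\}$. Past that point the answer is $d\min\{d,1/\alpha\}/\varepsilon^2$, however large $N$ is.

If the generator sees the observed values and $d\le r/p$, the first expression is multiplied by $\min\{1/(\alpha\log N),\sqrt{d/\log N}\}$. The lower bounds apply to every search strategy. The matching lookahead algorithms extend to kernel surrogates.

## 1 Introduction

In molecular design and program search, a large language model (LLM) can propose a candidate far more cheaply than an experiment can assess it. The generate-and-select framework, GAS (Anonymous, 2026), builds on this difference. An LLM fills a pool, and a Gaussian-process surrogate decides which members to evaluate. Generation and evaluation thus have separate budgets, and the hope is that the first can be spent to save the second.

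The analysis of GAS does not quantify this saving. It assumes that, with probability $p$, the pool closes an $\alpha$ fraction of the incumbent's gap. The selection term in its regret bound is of order $\alpha^{-1}\sqrt{\gamma_T\log(rT)/T}$, where $T$ counts evaluations, $r$ counts proposals per round, and $\gamma_T$ is the information gain. This term grows with the number of proposals. The bound also requires exact observations and proposals that carry no information about the objective, although domain knowledge is a main reason to use an LLM. No lower bound accompanies it. This leaves the central question open: *how many evaluations can a given amount of generation replace?*

We answer it for noisy linear objectives and generators that can improve any parent they are given. The optimizer may branch, backtrack, and prompt with candidates it has never evaluated. In the regime described in the abstract, and with values withheld, the best attainable error is
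$$\varepsilon\approx\frac1\alpha\sqrt{\frac{d}{T\log N}} .$$
The generation budget now appears in the denominator. Ignoring the hidden factors, halving the number of evaluations requires squaring the number of generator calls.

The gain comes from lookahead. Expanding a candidate for $h$ generations makes the best available improvement about $h$ times larger. The surrogate's worst error over the resulting tree grows only by about $\sqrt h$. The work lies in reusing the same evaluations across a long adaptive search, and in showing that no other use of the generator does better.

**Contributions.**

- **Trade-off.** We determine the minimax evaluation budget as a function of the generation budget, including the point at which generation stops helping (Theorem 1). Showing observed values to the generator can raise this budget by a factor of about $\sqrt d$.
- **Algorithm.** We give a lookahead method for noisy objectives in a reproducing kernel Hilbert space. It permits generators that depend arbitrarily on the objective (Theorem 2).
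- **Limits.** We prove lower bounds for optimizers that can make exponentially many generator calls. The hard generator for the main rate is memoryless and consists mostly of random point mutations (Theorem 3).

## 2 Related Work

**Optimization with a generator.** Our improvement assumption adapts that of Anonymous (2026). Their condition concerns the true incumbent and the accumulated pool. Ours concerns any chosen parent and the fresh batch, and is stronger in that respect. Their Bayesian, noise-free guarantee and our minimax, noisy guarantees do not imply each other.

Ren et al. (2026) also assume improvement from any parent. Their bound under noise scales with a covering number of the domain. Fackeldey & Schütte (2026) bound evaluation costs when every proposal is scored, and Adachi et al. (2026) analyze guided diffusion samplers. Dughmi et al. (2026) study costly binary verification of samples from a fixed distribution. Zhu & Lu (2026) prove exponential lower bounds for sampling with a given approximate reward model. In our problem the surrogate must be learned, and its accuracy is traded against generation.

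**Adaptively chosen action sets.** The closest technical work is Jin (2026), who determines the regret of linear contextual bandits with adaptive menus. We use his additive repairs of a ridge estimate. We also adapt his idea of repeatedly planting a hidden product structure in the learner's posterior uncertainty, which accounts for the exponent $3/2$ in Theorem 1(b).

A bandit learner must choose from the menu it receives. Our optimizer can instead expand every candidate and learn from the generator's replies. Bandit lower bounds therefore do not transfer, and Theorem 1(c) shows that enough generation removes the cost of adaptivity.

**Reusing data.** Bounding overfitting by counting possible transcripts is standard (Blum & Hardt, 2015). Chains of estimators that correct one another, with corrections becoming rarer along the chain, appear in Gribelyuk et al. (2026) and Nikolov & Tang (2026). Our stack of surrogates is a version of this device for a growing experimental design. Our audits use the observation-independent designs of Vakili et al. (2021).

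**Parallel boosting.** A weakly improving generator resembles a weak learner. In boosting, exponentially many oracle calls can reduce the number of rounds (Karbasi & Larsen, 2023; Lyu et al., 2024; da Cunha et al., 2024). Here the resource being saved is the number of noisy observations.

## 3 Problem Setting

Each candidate has a feature vector of norm at most one, revealed when it is generated. We write $x$ for both the candidate and this vector. The objective is $f(x)=\langle\theta,x\rangle$ with unknown $\|\theta\|\le1$. Features lie in $\mathbb R^d$, or in a Hilbert space where stated.

The pool starts as $\{x_0\}$. The optimizer interleaves two operations:

1. **Generate.** Choose a parent in the pool. The generator adds at most $r$ candidates.
2. **Evaluate.** Choose $x$ in the pool and observe $f(x)+\xi$, with fresh noise $\xi\sim\mathcal N(0,1)$.

It finally returns a pool member. Let $f^\dagger$ be the supremum of $f$ over reachable candidates, and let $g(x)=f^\dagger-f(x)$ be the gap. The goal is to return $x$ with $g(x)\le\varepsilon$.

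**Improvement assumption.** Whenever the parent has $g(x)>\varepsilon/2$, the returned batch $\mathcal P$ satisfies
$$\mathbb P\Big(\min_{x'\in\mathcal P}g(x')\le(1-\alpha)g(x)\ \Big|\ \text{past}\Big)\ge p. \tag{1}$$
The optimizer knows $\alpha\in(0,1)$, $p\in(0,1]$, $r$, and $\varepsilon\in(0,1)$.

**What the generator sees.** The generator may depend on $\theta$, on private randomness, and on all previous operations and their arguments. It is *blind* if it has no access to the observed values. An *aware* generator may also use those values. A *memoryless* generator uses only the instance, the current parent, and fresh randomness, so it is blind.

## 4 Lookahead and Repair

The method climbs a surrogate for as long as the surrogate reports progress. If it stalls far from the optimum, (1) implies that it has probably overlooked a better candidate. Other surrogates, trained on separate observations, are then asked to find that candidate.

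The parameters are a depth $h\le1/\alpha$, a number of surrogates $k$, a width $\sigma\le1$, and a failure level $\delta$. Put
$$\eta=\frac{\alpha h\varepsilon}{6k+12},\qquad \beta=\frac{\eta}{4\sigma^2},\qquad n_\delta=\Big\lceil \frac{\log(1/\delta)}p\Big\rceil .$$
Surrogate $j$ is $\theta_j=V^{-1}b_j$. Initially $V=I$, $b_j=0$, and the current candidate is $x=x_0$.

A *comparison* estimates $f(x')-f(x)$ to accuracy $\eta$. An *audit* of a set estimates $f$ on the whole set to accuracy $\eta$. Both use fresh observations (Appendix A.1). Each iteration has four steps.

1. **Look ahead.** Start from $S=\{x\}$. Repeat $h$ times: call the generator $n_\delta$ times on each current member of $S$, and add all proposals to $S$.
2. **Cover.** While some $v\in S$ has $\|v\|_{V^{-1}}>\sigma$, evaluate it $k$ times, obtaining $y_1,\dots,y_k$. Add $vv^\top$ to $V$ and $y_jv$ to each $b_j$.
3. **Climb.** Let $x_1$ maximize $\langle\theta_1,\cdot\rangle$ over $S$. If $\langle\theta_1,x_1-x\rangle\ge3\eta$, set $x=x_1$ and start the next iteration.
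4. **Repair or stop.** For $i=2,\dots,k+1$ in order, let $x_i$ maximize surrogate $i$ over $S$, using a new audit when $i=k+1$. Compare $x_i$ with $x$, and stop at the first $i$ whose estimated gain is at least $3i\eta$. If there is no such $i$, return $x$. Otherwise add $\beta(x_i-x)$ to $b_1$, and add $\beta(x_i-x_j)$ to $b_j$ for $2\le j<i$.

Each addition in Step 4 is a *repair* of the corresponding surrogate.

## 5 Theoretical Analysis

We state the trade-off first, followed by the upper and lower bounds that establish it. All proofs are in Appendix A.

### 5.1 Setting and benchmark

Let $T_{\rm blind}(N)$ be the least $T$ for which some optimizer, using at most $N$ generator calls and $T$ evaluations, succeeds with probability at least $2/3$ on every instance in $\mathbb R^d$ with a blind generator. Define $T_{\rm aware}(N)$ in the same way. Clearly $T_{\rm blind}\le T_{\rm aware}$. Write
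$$K=\frac rp,\qquad H=\min\Big\{d,\frac1\alpha\Big\},\qquad \Lambda=\log\frac{dK}{\alpha\varepsilon}.$$
The notation $\widetilde\Theta$ and $\widetilde O$ hides absolute powers of $\Lambda$. It never hides powers of $\log N$. The symbols $c,C$ denote sufficiently small and large positive absolute constants.

### 5.2 Main result

**Theorem 1 (Generation–evaluation trade-off).** *Let $p\le1/2$, $K\ge32$, $\varepsilon\le c$, and $2\le d\le K/\alpha$.*

*(a) If $C\Lambda\le\log N\le cH/\Lambda$, then*
$$T_{\rm blind}(N)=\widetilde\Theta\Big(\frac{d}{\alpha^2\varepsilon^2\log N}\Big).$$

*(b) In the same range of $N$, if also $d\le K$, then*
$$T_{\rm aware}(N)=\widetilde\Theta\Big(\frac{d}{\alpha^2\varepsilon^2\log N}\,\min\Big\{\frac1{\alpha\log N},\sqrt{\frac d{\log N}}\Big\}\Big).$$

*(c) If $\log N\ge C\Lambda H$, then both quantities are $\widetilde\Theta(dH/\varepsilon^2)$.*

The quantity $K/\alpha$ is roughly the number of proposals that (1) needs to halve a gap. The condition on $d$ says that the surrogate has no more parameters than this.

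**Saturation and collapse.** When $1/\alpha\le d$, the expressions in (a) and (b) meet the floor in (c) at $\log N\approx1/\alpha$. When $1/\alpha\gg d$, they do not. As $\log N$ crosses a polylogarithmic window around $d$, the budget drops from about $1/(\alpha\varepsilon)^2$ to about $d^2/\varepsilon^2$. At that point the optimizer can explore a fine net of candidates without evaluating any of them.

### 5.3 Upper bounds for kernel surrogates

**Theorem 2.** *Let the features lie in a Hilbert space, and let $1\le h\le1/\alpha$ and $T\ge1$ be integers. Suppose a known $\gamma\ge1$ bounds $\log\det(I+\sum_t v_tv_t^\top)$ for every sequence of at most $T$ reachable candidates. Put $\lambda=\log(e\gamma KT/(\alpha\varepsilon))$. In each case below, $T$ evaluations and $e^{C\lambda h}$ generator calls suffice to succeed with probability at least $2/3$.*

*(a) The generator is blind and $T\ge C\lambda^4\gamma/(\alpha^2\varepsilon^2h)$.*

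*(b) The generator is arbitrary, $h\le\gamma$, and $T\ge C\lambda\gamma^{3/2}/(\alpha^2\varepsilon^2h^{3/2})$.*

*(c) The generator is arbitrary and $T\ge C\lambda^2\gamma/(\alpha^3\varepsilon^2h^2)$.*

One may take for $\gamma$ any bound of at least one on twice the information gain of the reachable domain. With $h=1$, part (a) gives error of order $\alpha^{-1}\sqrt{\gamma/T}$ up to logarithms. This has the form of the GAS bound, but allows noise and a generator that knows $f$.

### 5.4 Lower bounds

**Theorem 3.** *Let $d\ge2$, $N\ge2$, $p\le1/2$, $K\ge32$, and $\varepsilon\le c$.*

*(a) If $\log N\le cH$, then, even for memoryless generators,*
$$T_{\rm blind}(N)\ge c\,\frac{\min\{K/\alpha,\ d\}}{\alpha^2\varepsilon^2\log N}.$$

*(b) If $\log N\le cH/\log d$ and $\bar m=\min\{K,d/\log N\}$, then*
$$T_{\rm aware}(N)\ge c\,\frac{\min\{\bar m/\alpha,\ d\sqrt{\bar m}\}}{\alpha^2\varepsilon^2\log N\,\log d}.$$

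*(c) For every $N$, $T_{\rm blind}(N)\ge cH\min\{KH,d\}/\varepsilon^2$.*

The hard instances for (a) and (b) are chains of locks. In a lock, the generator randomly mutates a word of length about $\log N$, and each correct letter slightly raises the objective. The next lock appears only when a parent has three quarters of its letters correct. Until then, the replies satisfy (1) while revealing nothing else about the secret word.

### 5.5 Polynomial generation budgets

For polynomial $N$, no relation between $d$ and $K$ is needed.

**Corollary 4.** *Under the standing conditions of Theorem 3, let $\log N=A\Lambda\le cH/\Lambda$ for a fixed $A\ge C$. With $K'=\min\{K,d\}$ and constants depending on $A$,*
$$T_{\rm blind}(N)=\widetilde\Theta\Big(\frac{\min\{K/\alpha,\ d\}}{\alpha^2\varepsilon^2}\Big),\qquad T_{\rm aware}(N)=\widetilde\Theta\Big(\frac{\min\{K'/\alpha,\ d\sqrt{K'}\}}{\alpha^2\varepsilon^2}\Big).$$

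Evaluating every proposal costs $\widetilde O(K/(\alpha^3\varepsilon^2))$. For blind generators, a surrogate therefore improves the worst case at these budgets precisely when $d\ll K/\alpha$, up to logarithms.

## 6 Conclusion

For noisy linear objectives, in the regime of Theorem 1 and with values withheld, generation replaces evaluation at a logarithmic rate until $\log N$ reaches about $\min\{d,1/\alpha\}$. At practical budgets, the larger savings come from using a surrogate and from keeping observed values away from the generator.

The results assume a correctly specified model, Gaussian noise, and improvement from any parent. They are worst-case statements, so a particular LLM may be easier to use. For superpolynomial $N$, our bounds need not match when $d>K/\alpha$ (blind) or $d>K$ (aware). We also locate the collapse only within a polylogarithmic window. Closing these gaps and allowing misspecified surrogates remain open.

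## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

M. Adachi, A. Yang, Y. Wang, and S. Liu. Regret analysis of guided diffusion for black-box optimization over structured inputs. arXiv:2605.10385, 2026.

Anonymous. Generate and select: A framework for Bayesian optimization with LLM proposals. Submitted to ICLR 2027, 2026.

A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

A. da Cunha, M. M. Høgsgaard, and K. G. Larsen. Optimal parallelization of boosting. arXiv:2408.16653, 2024.

S. Dughmi, M. Haghifam, and Y. H. Kalayci. Adaptive generate-rank-verify: Inference-time search with costly verification. arXiv:2605.17609, 2026.

K. Fackeldey and C. Schütte. Closed-loop generative selection: Convergence, memory, and noisy oracles. arXiv:2607.22211, 2026.

E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

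T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. arXiv:2301.09627, 2023.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

X. Lyu, H. Wu, and J. Yang. The cost of parallelizing boosting. arXiv:2402.15145, 2024.

J.-B. Mouret and J. Clune. Illuminating search spaces by mapping elites. arXiv:1504.04909, 2015.

A. Nikolov and H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

X. Ren, A. Nie, T. Xie, and C.-A. Cheng. POLCA: Stochastic generative optimization with LLM. arXiv:2603.14769, 2026.

S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, and D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.

Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

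## A Theoretical Details and Proofs

### A.1 Lookahead, audits, and comparisons

Every algorithm below aborts rather than exceed $T$ evaluations, so the determinant bound $\gamma$ always applies. Put
$$D=\frac{\alpha h\varepsilon}2,\qquad L=\log\frac2\delta+h\log(1+rn_\delta).$$

**Lemma 5.** *A lookahead makes at most $e^L$ calls and produces at most $\delta e^L/2$ candidates. If $g(x)>\varepsilon$, then with conditional probability at least $1-h\delta$,*
$$\max_{x'\in S}f(x')-f(x)\ge\tfrac12\alpha h\,g(x)>D.$$

*Proof.* Both counts are at most $(1+rn_\delta)^h$. In each of the $h$ stages, consider the best current member. If its gap exceeds $\varepsilon/2$, its $n_\delta$ calls shrink that gap by a factor $1-\alpha$, except with probability $(1-p)^{n_\delta}\le\delta$. The final best gap is thus at most $\max\{\varepsilon/2,(1-\alpha)^hg(x)\}$. Since $\alpha h\le1$, both terms are at most $(1-\alpha h/2)g(x)$. ∎

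**Covering.** Each covering step multiplies $\det V$ by more than $1+\sigma^2\ge e^{\sigma^2/2}$. There are therefore at most $2\gamma/\sigma^2$ such steps in the whole run.

**Audits.** Start a separate matrix $W=I$ and cover $S$ at width $\eta/(1+\sqrt{2L})$, with one evaluation per step. Return $\hat\theta=W^{-1}\sum_ty_tv_t$. This uses at most $12\gamma L/\eta^2$ evaluations.

The design does not depend on the audit's observations. For $x\in S$,
$$\langle\hat\theta-\theta,x\rangle=-\langle W^{-1}\theta,x\rangle+\sum_t\xi_t\langle v_t,W^{-1}x\rangle .$$
The first term has magnitude at most $\|x\|_{W^{-1}}$. The second is centered Gaussian with variance at most $\|x\|_{W^{-1}}^2$. All errors are thus at most $\eta$, except with probability $2|S|e^{-L}\le\delta$.

**Comparisons.** Average $\lceil4\log(2/\delta)/\eta^2\rceil$ evaluations at each of the two points. The error exceeds $\eta$ with probability at most $\delta$, and the cost is $O(L/\eta^2)$.

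### A.2 Counting repairs

Cap the method of Section 4 at
$$R=\lceil(T+1)(1+3\sqrt\gamma/\eta)\rceil$$
iterations, and set $\delta=1/(20R(h+k+1))$. We will take $k=O(\lambda)$. Then $\log R$ and $\log(1/\delta)$ are $O(\lambda)$, and $L=O(h\lambda)$. The number of generator calls is at most $Re^L=e^{O(h\lambda)}$.

Let $\mathcal E$ be the event that all completed lookaheads, audits, and comparisons meet their guarantees. A union bound gives $\mathbb P(\mathcal E)\ge19/20$.

On $\mathcal E$, whenever $\beta z$ is added to $b_j$ as a repair,
$$\langle\theta-\theta_j,z\rangle\ge\eta,\qquad\|z\|_{V^{-1}}^2\le4\sigma^2. \tag{2}$$
The second inequality holds because $S$ has been covered. For the first, note that the accepted candidate $x_i$ has true gain at least $(3i-1)\eta$.

- For $j=1$, this gain is at least $5\eta$, while its predicted gain is below $3\eta$.
- For $2\le j<i$, the rejected candidate $x_j$ has true gain at most $(3j+1)\eta$. Hence $\langle\theta,x_i-x_j\rangle\ge\eta$, while $\langle\theta_j,x_i-x_j\rangle\le0$.

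Let $F_j$ be the number of repairs of surrogate $j$. The next lemma combines the martingale of Abbasi-Yadkori et al. (2011) with the repair accounting of Jin (2026).

**Lemma 6.** *For any generator, on $\mathcal E$ and outside an event of probability $1/20$, we have $F_1\le32\gamma\sigma^2/\eta^2$ and $\|\theta_1\|\le4\sqrt\gamma$ throughout the run.*

*Proof.* Let $\Psi=\|\theta_1-\theta\|_V^2$, which is initially at most one. Consider a covering step at $v$, with noise $\xi$ in $y_1$. Put $a=\langle\theta_1-\theta,v\rangle$ and $u=\|v\|_{V^{-1}}^2$. The vector $V(\theta_1-\theta)$ increases by $\xi v$, so the Sherman–Morrison formula gives
$$\Psi_{\rm new}-\Psi=\xi^2-\frac{(\xi-a)^2}{1+u}.$$
Integrating over $\xi$ yields $\mathbb E[e^{(\Psi_{\rm new}-\Psi)/2}\mid\text{past}]=\sqrt{1+u}$. The same step multiplies $\det V$ by $1+u$.

Let $A$ be the total signed decrease of $\Psi$ caused by repairs. Then $e^{(\Psi+A)/2}/\sqrt{\det V}$ is a nonnegative martingale. By Ville's inequality, with probability at least $19/20$, at all times
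$$\Psi+A\le1+\gamma+2\log20\le8\gamma.$$
By (2), each repair decreases $\Psi$ by at least $2\beta\eta-4\beta^2\sigma^2=\eta^2/(4\sigma^2)$. This bounds $F_1$. It also shows $A\ge0$, so $\|\theta_1\|\le1+\sqrt{8\gamma}\le4\sqrt\gamma$. ∎

For $j\ge2$, let $U_j$ be the number of times surrogate $j$ is asked for its maximizer $x_j$.

**Lemma 7.** *Suppose the generator is blind, and fix $2\le j\le k$. On $\mathcal E$ and outside an event of probability $\delta$,*
$$F_j\le\frac{24\sigma^2L}{\eta^2}(U_j+1).$$

*Proof.* Draw in advance a noise sequence $\xi_1,\xi_2,\dots$ for the observations $y_j$ in successive covering steps, and an independent sequence for all other observations. Condition on the latter and on the generator's private randomness. Because the generator is blind, $(\xi_t)$ affects the rest of the run only through the positions of the maximizers $x_j$ in their sets $S$.

Fix a list of $u\ge0$ positions. Run the algorithm with these as the answers of surrogate $j$, stopping at termination or just before it is asked again. Discard lists that contain an invalid position. The following objects are now deterministic:

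- the covering points $v_1,v_2,\dots$;
- the repair vectors $z_1,\dots,z_F$ of surrogate $j$;
- the number $n_s$ of covering steps before repair $s$, and $V_s=I+\sum_{t\le n_s}v_tv_t^\top$.

Define
$$a_0=\sum_sV_s^{-1}z_s,\qquad a_t=\sum_{s:\,n_s\ge t}\langle v_t,V_s^{-1}z_s\rangle,\qquad Q=\|a_0\|^2+\sum_{t\ge1}a_t^2 .$$
Expanding the squares gives
$$Q=\sum_{s,s'}\big\langle V_s^{-1}z_s,\ V_{\min(s,s')}V_{s'}^{-1}z_{s'}\big\rangle=\sum_{s,s'}\big\langle z_s,V_{\max(s,s')}^{-1}z_{s'}\big\rangle. \tag{3}$$
The variable $X=-\sum_{t\ge1}a_t\xi_t$ is centered Gaussian with variance at most $Q$. It exceeds $\sqrt{2Q(u+1)L}$ with probability at most $e^{-(u+1)L}$. There are at most $(e^L/2)^u$ lists of length $u$. The bound on $X$ therefore holds for all lists of all lengths, except with probability $2e^{-L}\le\delta$.

Apply it to the list that actually occurs, for which $u=U_j$ and $F=F_j$. Just before repair $s$,
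$$\theta-\theta_j=V_s^{-1}\Big(\theta-\sum_{t\le n_s}\xi_tv_t-\beta\sum_{s'<s}z_{s'}\Big).$$
Put $B=1+\sqrt{2(u+1)L}$. Summing (2) over $s$ and using (3),
$$F\eta\le\langle a_0,\theta\rangle+X-\frac\beta2\Big(Q-\sum_s\|z_s\|_{V_s^{-1}}^2\Big)\le B\sqrt Q-\frac{\beta Q}2+\frac{F\eta}2 .$$
Since $B\sqrt Q-\beta Q/2\le B^2/(2\beta)$, we obtain $F\le4\sigma^2B^2/\eta^2$. Finally, $B^2\le6(u+1)L$. ∎

### A.3 Proof of Theorem 2

For (a) and (b), work on $\mathcal E$ and the event of Lemma 6. For (a), also include the events of Lemma 7. Their intersection has probability at least $17/20$.

**Correctness and termination.** If the method returns $x$, the audited maximizer has true gain below $3(k+1)\eta+\eta$. Every member of $S$ then has gain below $(3k+6)\eta=D$. Lemma 5 implies $g(x)\le\varepsilon$.

An iteration without evaluations leaves $\theta_1$ unchanged and raises $\langle\theta_1,x\rangle$ by at least $3\eta$. By Lemma 6, at most $3\sqrt\gamma/\eta$ such iterations occur consecutively. The cap $R$ is therefore never reached. It remains to show that fewer than $T$ evaluations are used.

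**Part (a).** Take $k=1+\lceil\log_2\gamma\rceil$ and $\sigma^2=\eta^2/(48L)$. Lemma 6 gives $F_1\le\gamma$.

Whenever surrogate $j$ is consulted, either surrogate $j-1$ is repaired or the run ends. Thus $U_j\le F_{j-1}+1$, and Lemma 7 gives $F_j\le F_{j-1}/2+1$. It follows that $F_k\le3$, so there are at most four audits.

Covering costs at most $2k\gamma/\sigma^2$ evaluations, and there are at most $k(\gamma+1)$ comparisons. The total is
$$O\Big(\frac{k\gamma L}{\eta^2}\Big)=O\Big(\frac{\lambda^4\gamma}{\alpha^2\varepsilon^2h}\Big).$$

**Part (b).** Take $k=1$ and $\sigma^2=\eta^2/\sqrt{\gamma L}$. There are at most $F_1+1$ audits and as many comparisons. Using $h\le\gamma$, the total is
$$\frac{2\gamma}{\sigma^2}+\Big(\frac{32\gamma\sigma^2}{\eta^2}+1\Big)O\Big(\frac{\gamma L}{\eta^2}\Big)=O\Big(\frac{\gamma^{3/2}L^{1/2}+\gamma L}{\eta^2}\Big)=O\Big(\frac{\lambda\gamma^{3/2}}{\alpha^2\varepsilon^2h^{3/2}}\Big). \tag{4}$$

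**Part (c).** Use a simpler method with $R=\lceil4\log(2/\varepsilon)/(\alpha h)\rceil$ iterations and $\delta=1/(20R(h+1))$. In each iteration, look ahead and audit $S$ to accuracy $D/4$. Move to the audited maximizer if its estimated gain is at least $D/2$.

With probability at least $19/20$, all lookaheads and audits succeed. No move then lowers $f$. If $g(x)>\varepsilon$, a move occurs, and the new gap is at most
$$(1-\alpha h/2)g(x)+D/2\le(1-\alpha h/4)g(x).$$
The initial gap is at most two, so the final gap is at most $\varepsilon$. The cost is $O(R\gamma L/D^2)=O(\lambda^2\gamma/(\alpha^3\varepsilon^2h^2))$. ∎

### A.4 A bound on guessing a secret word

For words $a,s\in[m]^h$, let $\operatorname{agr}(a,s)$ count the positions where they agree. Say that $a$ *fits* $s$ if $\operatorname{agr}(a,s)\ge3h/4$.

**Lemma 8.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $s$ be uniform on $[m]^h$ with $m\ge2$. Let $(e_{b,i})_{b\le h,\,i\le m}$ be orthonormal, and let $0\le\rho_b\le\bar\rho$. A learner adaptively chooses at most $n=c_0mh/\bar\rho^{\,2}$ vectors $v_t$ of norm at most one and observes*
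$$\sum_b\rho_b\langle e_{b,s_b},v_t\rangle+\xi_t .$$
*It then lists at most $N'\ge1$ words, where $18\log N'\le h$. The probability that some listed word fits $s$ is at most $3/5$.*

*Proof.* Write $c_0=\kappa^3$, with $\kappa$ chosen below. Let $Y$ be the learner's transcript, including its randomness. We first bound $I(s;Y)$, using a stopping device from Lattimore & Szepesvári (2020, Chapter 24).

Let $P_b$ project onto the span of $e_{b,1},\dots,e_{b,m}$, and put $B=n/(\kappa h)$. Let $\tau_b$ be the first $t$ with $\sum_{t'\le t}\|P_bv_{t'}\|^2>B$, and let $\pi_b$ be the probability that such a time occurs. Since $\sum_{b,t}\|P_bv_t\|^2\le n$, we have $\sum_b\pi_b\le\kappa h$.

Fix $b$ and consider three laws of $(s,Y)$:

- $\mathbf P$ is the true law.
- Under $\mathbf P'$, the term of position $b$ is removed from the observations from time $\tau_b$ onward.
- Under $\mathbf Q$, that term is always removed.

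A coupling gives $\mathrm{TV}(\mathbf P,\mathbf P')\le\pi_b$. Under $\mathbf Q$, the letter $s_b$ is uniform and independent of $(Y,s_{-b})$. Hence
$$\mathrm{KL}(\mathbf Q\|\mathbf P')=\frac{\rho_b^2}2\,\mathbb E_{\mathbf Q}\sum_{t<\tau_b}\langle e_{b,s_b},v_t\rangle^2\le\frac{\bar\rho^{\,2}B}{2m}=\frac{\kappa^2}2 .$$
Pinsker's inequality gives $\mathrm{TV}(\mathbf P,\mathbf Q)\le\pi_b+\kappa$. By the triangle inequality, the posterior of $s_b$ given $(Y,s_{-b})$ has expected total-variation distance at most $2(\pi_b+\kappa)$ from the uniform law.

Any distribution $q$ on $[m]$ satisfies
$$\mathrm{KL}(q\|\mathrm{unif})\le\sum_{i:\,q_i>1/m}\Big[\big(q_i-\tfrac1m\big)\log m+\tfrac1m\log(mq_i)\Big]\le(1+\log m)\,\mathrm{TV}(q,\mathrm{unif}).$$
The letters are independent and $2(1+\log m)\le5\log m$. Therefore
$$I(s;Y)\le\sum_bI(s_b;Y\mid s_{-b})\le10\kappa h\log m. \tag{5}$$

Let $\mathrm{kl}$ denote binary relative entropy. We have $\mathrm{kl}(3/4\,\|\,1/m)\ge\frac16\log m$. This is checked directly for $m=2$, and for $m\ge3$ it follows from the lower bound $\frac34\log m-0.57$. By the Chernoff bound, a fixed word fits with probability at most $m^{-h/6}$.

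A list independent of $s$ thus succeeds with probability at most $q_0=\min\{1/2,m^{-h/12}\}$. For the bound $1/2$, use the symmetry of $\mathrm{Bin}(h,1/2)$ when $N'=1$, and $h\ge13$ when $N'\ge2$.

If the true success probability exceeded $3/5$, data processing would give
$$I(s;Y)\ge\mathrm{kl}(3/5\,\|\,q_0)\ge c\log(1/q_0)\ge\frac c{12}h\log m .$$
The middle inequality holds because $\mathrm{kl}(3/5\,\|\,q)/\log(1/q)$ is positive and continuous on $(0,1/2]$, with limit $3/5$ at zero. For small $\kappa$, this contradicts (5). ∎

### A.5 Chains of locks

A *mutation* of a word chooses a uniform position and writes a uniform letter there. Suppose $m\le K/16$ and more than $h/8$ letters are wrong. Then at least one of $r$ independent mutations corrects a wrong letter with probability at least
$$1-e^{-r/(8m)}\ge1-e^{-2p}\ge p, \tag{6}$$
where the last step uses $p\le1/2$.

For parts (a) and (b) of Theorem 3, put
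$$h=\lceil18\log N\rceil,\qquad\Delta=3\alpha\varepsilon,\qquad\rho=4\Delta\sqrt h,\qquad n=\frac{c_0mh}{4\rho^2}=\frac{c_0m}{64\Delta^2}.$$
We will choose integers $2\le m\le K/16$ and $1\le M\le1/(24\alpha h)$. In particular, $8Mh\Delta\le\varepsilon$.

**Candidates.** The parameter is $\theta=e_0/2+w$, where $e_0$ is a unit vector and $w\perp e_0$. The initial point is $x_0=0$. The target is $x^\dagger=6\varepsilon e_0$, of value $3\varepsilon$. Lock $j\in[M]$ has a secret $s^j\in[m]^h$ and labeled candidates $x_{j,a}$ for $a\in[m]^h$. Their features will be chosen so that
$$f(x_{j,a})=4jh\Delta+2\Delta\operatorname{agr}(a,s^j)+\sum_b\zeta_{j,b,a_b},\qquad|\zeta_{j,b,i}|\le\Delta/2. \tag{7}$$

**Generator.** The *entrance* of lock $j$ is $x_{j,(1,\dots,1)}$, and $x^\dagger$ serves as the entrance of lock $M+1$.

- On $x_0$, return the entrance of lock 1. On $x^\dagger$, return $x^\dagger$.
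- On $x_{j,a}$ with $a$ fitting $s^j$, return the entrance of lock $j+1$. We say that lock $j$ *opens*.
- On any other $x_{j,a}$, return the candidates of lock $j$ given by $r$ independent mutations of $a$.

By (7), all lock values lie in $[0,\varepsilon]$. Thus $f^\dagger=3\varepsilon$, and only $x^\dagger$ is an acceptable output. Correcting a letter gains at least $\Delta$, and so does passing to the next entrance. Since $\Delta\ge\alpha g(x)$ for every candidate, (6) verifies (1).

**Counting evaluations.** Phase $j$ runs from the first appearance of lock $j$ until it opens. Call the phase *cheap* if it is completed with at most $n$ evaluations.

Suppose that, conditional on the past and some additional information, $s^j$ is uniform and the earlier secrets are known. Suppose also that each observation in the phase equals a known quantity plus an observation of the form in Lemma 8, with $\bar\rho=2\rho$.

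Simulate the optimizer against a generator that always mutates in lock $j$. Stop before the phase exceeds $n$ evaluations, and list the at most $N$ parents used in that lock. The simulated replies are independent of $s^j$. The real and simulated runs agree until a parent fits. By Lemma 8, the phase is cheap with probability at most $3/5$.

If $T\le Mn/20$, reaching $x^\dagger$ requires at least $19M/20$ cheap phases. Markov's inequality gives
$$\mathbb P(\text{success})\le\frac{3M/5}{19M/20}=\frac{12}{19}<\frac23-0.03 . \tag{8}$$
A bound below $2/3$ for a random instance implies such a bound for some fixed instance.

### A.6 Proof of Theorem 3

**Part (a): separate coordinates.** Choose
$$m=\Big\lfloor\min\Big\{\frac K{16},\frac{d-1}h\Big\}\Big\rfloor,\qquad M=\Big\lfloor\min\Big\{\frac1{24\alpha h},\frac{d-1}{hm}\Big\}\Big\rfloor .$$
The hypothesis $\log N\le cH$ ensures $m\ge2$ and $M\ge1$. Take orthonormal vectors $e_{j,b,i}\perp e_0$ and independent uniform secrets. Set
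$$w=\rho\sum_{j,b}e_{j,b,s^j_b},\qquad x_{j,a}=8jh\Delta\,e_0+\frac1{2\sqrt h}\sum_be_{j,b,a_b}.$$
Then (7) holds with $\zeta=0$. The norm constraints hold because $\|w\|^2=16Mh^2\Delta^2\le\varepsilon^2/4$ and $\|x_{j,a}\|^2\le\varepsilon^2+1/4$. The generator is memoryless.

Nothing observed before phase $j$ depends on $s^j$, and nothing in that phase depends on later secrets. Conditioning on the earlier secrets gives the hypotheses of (8). The budget must therefore exceed $Mn/20$. Since $Mm\ge c\min\{K/\alpha,d\}/h$, part (a) follows.

**Part (b): reused coordinates.** An aware generator can compute the optimizer's posterior. It hides each new secret in uncertainty that remains, so many locks can share the same coordinates. Put $d'=d-1$ and
$$\ell=\Big\lfloor\frac{d'}{2h}\Big\rfloor,\qquad m=\min\Big\{\Big\lfloor\frac K{16}\Big\rfloor,\ell\Big\},\qquad M=\Big\lfloor\min\Big\{\frac1{24\alpha h},\frac{c_1\ell}{\max\{\sqrt m,\log d\}}\Big\}\Big\rfloor,$$
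where $c_1\le1/2$ is a small absolute constant. The constant in the hypothesis on $N$ is chosen afterward, so that $\ell\ge C\log d$, $m\ge2$, and $M\ge1$. Let $T\le Mn/20$. Draw
$$w\sim\mathcal N(0,\sigma_0^2I_{d'}),\qquad\text{where }\nu^2=2\rho^2/\ell\text{ and }\sigma_0^2=4M\nu^2 .$$
These choices give
$$Mh\ell\nu^2\le\frac{\sigma_0^2d'}8,\qquad\sigma_0^2T\le\frac{M^2mh}{\ell}\le\frac{d'}8,\qquad\sigma_0^2d'\le8\varepsilon^2. \tag{9}$$

We first define an ideal experiment, and then modify it to obtain valid instances.

*Invariant.* At the start of phase $j$, condition on the history and on all frames, radii, and secrets of earlier locks, as defined below. We maintain that $w\sim\mathcal N(\mu_j,\Sigma_j)$, where
$$\Sigma_j\preceq\sigma_0^2I,\qquad\operatorname{tr}(\sigma_0^2I-\Sigma_j)\le(j-1)h\ell\nu^2+\sigma_0^4T_j$$
and $T_j$ is the number of evaluations so far. By (9), the trace deficit is at most $\sigma_0^2d'/4$. At least $d'/2\ge h\ell$ eigenvalues of $\Sigma_j$ are therefore at least $\sigma_0^2/2\ge\nu^2$.

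*Building lock $j$.* Use the corresponding eigenvectors to form orthogonal $\ell$-dimensional spaces $E_1,\dots,E_h$. Let $P$ project onto their sum. Split $w=u+w'$, with conditionally independent parts
$$u\sim\mathcal N(0,\nu^2P),\qquad w'\sim\mathcal N(\mu_j,\Sigma_j-\nu^2P).$$
The generator knows $w$ and achieves this by sampling $u$ from its conditional law given $w$.

Let $u_b$ be the component of $u$ in $E_b$, with radius $\rho_b=\|u_b\|$. Draw $s^j$ uniformly, set $e_{b,s_b^j}=u_b/\rho_b$, and complete this vector to a uniformly random orthonormal frame $e_{b,1},\dots,e_{b,m}$ in $E_b$. The direction of $u_b$ is uniform and independent of its length. The frame therefore has the same law for every value of $s_b^j$. Consequently $s^j$ remains uniform given the frames, the radii, and $w'$.

Stop the ideal experiment unless every $\rho_b$ lies in $[\rho,2\rho]$. Otherwise define
$$v_a=\frac1{2\sqrt h}\sum_b\frac\rho{\rho_b}e_{b,a_b},\qquad x_{j,a}=2\big(4jh\Delta-\langle\mu_j,v_a\rangle\big)e_0+v_a .$$
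Then $\|v_a\|\le1/2$, and the identity in (7) holds with
$$\zeta_{j,b,i}=\frac{\rho}{2\rho_b\sqrt h}\langle w'-\mu_j,e_{b,i}\rangle .$$

*Hardness.* Given the frames, the radii, and $w'$, the only unknown part of $\theta$ is $u=\sum_b\rho_be_{b,s_b^j}$. Every evaluation in the phase, including one at an older candidate, thus has the form required for (8). That bound holds in the ideal experiment.

*Preserving the invariant.* At the end of the phase, condition on its frames, radii, and secret, but not on $w'$. These determine $u$. Given them, the generator's replies during the phase do not depend on $w'$. The evaluations are adaptively chosen linear Gaussian observations of $w'$, so its posterior remains Gaussian. Removing $u$ lowers the trace by $h\ell\nu^2$. An observation in direction $v$ lowers it by $\|\Sigma v\|^2/(1+\langle v,\Sigma v\rangle)\le\sigma_0^4$. The invariant follows.

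*Validity.* In the ideal experiment, consider the following checks over all constructed locks.

1. All $\rho_b$ lie in $[\rho,2\rho]$. A chi-square tail bound shows that this fails with probability at most $2Mh\,e^{-\ell/16}\le2d\,e^{-\ell/16}$.
2. All $|\langle w'-\mu_j,e_{b,i}\rangle|$ are at most $\rho/4$. There are at most $d^2$ such variables. Each is conditionally centered Gaussian with variance at most $\sigma_0^2\le8c_1\rho^2/\log d$. The failure probability is at most $2d^{\,2-1/(256c_1)}$.
3. The norms $\|w\|$ and $\|\mu_j\|$ are at most $1/2$. The $\mu_j$ are successive conditional expectations of $w$. Doob's inequality and (9) bound the failure probability by $32\varepsilon^2$.

For suitable constants, these probabilities sum to at most $0.03$. When the checks pass, $|\zeta|\le\Delta/2$, $\|\theta\|\le1$, and $\|x_{j,a}\|^2\le4(\varepsilon+1/4)^2+1/4\le1$.

The actual generator performs the checks before releasing each lock. If one fails, or if more than $Mn/20$ evaluations have occurred, it returns $x^\dagger$ from then on. If $\|w\|>1/2$, replace the instance by $\theta=e_0/2$ with a generator that always returns $x^\dagger$.

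Every resulting instance satisfies (1) and the norm constraints. The actual run agrees with the ideal one unless a check fails, so its success probability is below $2/3$ by (8). Finally, $m\asymp\bar m$ and
$$Mm\ge c\min\Big\{\frac m{\alpha h},\frac{d\sqrt m}{h\log d}\Big\},$$
which proves part (b).

**Part (c): unlimited generation.** Now take $h=\lfloor\min\{d/2,1/\alpha\}\rfloor$ and $m=\lfloor\min\{K/16,d/h\}\rfloor\ge2$. For a uniform secret $s$ and orthonormal vectors $e_{b,i}$, set
$$x_a=\frac1{\sqrt h}\sum_be_{b,a_b},\qquad\theta=\frac{4\varepsilon}{\sqrt h}\sum_be_{b,s_b}.$$
Start from a fixed word, and let the generator always return $r$ independent mutations. Then $f(x_a)=4\varepsilon\operatorname{agr}(a,s)/h$ and $f^\dagger=4\varepsilon$.

A gap above $\varepsilon/2$ means that more than $h/8$ letters are wrong. Correcting one gains $4\varepsilon/h\ge\alpha g(x_a)$, so (6) verifies (1). The generator does not depend on $s$, and the output succeeds exactly when it fits $s$. Lemma 8 with $N'=1$ and $\bar\rho=4\varepsilon/\sqrt h$ shows that more than $c_0mh^2/(16\varepsilon^2)$ evaluations are needed. This is at least $cH\min\{KH,d\}/\varepsilon^2$. ∎

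### A.7 Proofs of Theorem 1 and Corollary 4

All lower bounds follow from Theorem 3. For Theorem 1(b), $d\le K$ gives $\bar m=d/\log N$. For Theorem 1(c), $d\le K/\alpha$ gives $KH\ge d$.

In $\mathbb R^d$ we may take $\gamma=d\log(1+T)$. The budgets used here satisfy $\log T=O(\Lambda)$, so $\gamma=O(d\Lambda)$ and $\lambda=O(\Lambda)$. Applying Theorem 2 with $h=\lfloor\log N/(C\Lambda)\rfloor$ proves Theorem 1(a) and (b). If $1/\alpha\le d$, Theorem 2(c) with $h=\lfloor1/\alpha\rfloor$ proves Theorem 1(c).

**The case $1/\alpha>d$.** We use an archive of well-separated candidates, in the spirit of Mouret & Clune (2015) and Ren et al. (2026). Start with $x_0$. Admit a proposal only if its distance from every archived point exceeds $\alpha\varepsilon/2$. By a volume bound, the archive has at most $Z=(5/(\alpha\varepsilon))^d$ members. Call the generator $\lceil p^{-1}\log(10Z)\rceil$ times on each admitted point. This takes $e^{O(d\Lambda)}$ calls and no evaluations.

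With probability at least $9/10$, every archived point with gap above $\varepsilon/2$ produces a proposal that improves it by more than $\alpha\varepsilon/2$. Some archived point lies within distance $\alpha\varepsilon/2$ of that proposal, and is therefore strictly better than the parent. The best archived point must then have gap at most $\varepsilon/2$.

Audit the archive to accuracy $\varepsilon/4$ with $L=\log(20Z)$, and return the maximizer. The audit fails with probability at most $1/10$ and costs $\widetilde O(d^2/\varepsilon^2)$. This completes Theorem 1.

**Corollary 4.** Take $h=1$, so that $|S|=\widetilde O(K)$. Theorem 2 gives the terms $d$ for blind generators, and $d/\alpha$ and $d^{3/2}$ for arbitrary ones.

An audit can instead average evaluations at every member of $S$, at cost $\widetilde O(K/\eta^2)$. Using this in the proof of Theorem 2(c) gives $\widetilde O(K/(\alpha^3\varepsilon^2))$ for any generator. Using it in (4), with $\sigma^2=\eta^2/\sqrt K$ and $K\le d$, gives $\widetilde O(d\sqrt K/(\alpha^2\varepsilon^2))$. Taking the best applicable bound proves the corollary. ∎
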